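# Federated Sampling at the Uplink Cost of Compressed Optimization via ADMM-Style Momentum Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated optimization, the compression errors of $N$ agents average out. With $d$ parameters and condition number $\kappa$, this lowers the upload per agent from $\tilde O(d\sqrt\kappa)$ to $\tilde O(d+\sqrt\kappa+d\sqrt{\kappa/N})$. No such guarantee has been available for federated posterior sampling, where the iterates never settle and compression biases the output. We prove that sampling can be done at the same cost. For arbitrarily heterogeneous smooth convex local potentials with a strongly convex average, our algorithm, FedHMC-Split, reaches total variation error $\epsilon$ in $\tilde O(\sqrt\kappa)$ rounds, with an average upload of $\tilde O(d+\sqrt\kappa+d\sqrt{\kappa/N})$ bits per agent. The dependence on $1/\epsilon$ is polylogarithmic. When $\kappa\le\min\{N,d^2\}$, the whole run costs $\tilde O(d)$ bits per agent, which we show is optimal up to logarithmic factors. The algorithm splits the momentum of Hamiltonian Monte Carlo into private dual variables and a public copy, tied together by a quadratic penalty.

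## 1 Introduction

Bayesian federated learning asks $N$ agents to sample from a posterior $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1N\sum_i f_i$ and only agent $i$ knows $f_i$. The server can broadcast to all agents at once, so the scarce resource is the uplink. A recent survey lists both Bayesian distributed inference and the measurement of communication in bits among the open directions of high-dimensional statistics [1].

For *minimizing* $f$, a large federation helps. Accelerated gradient descent makes each agent upload $\tilde O(d\sqrt\kappa)$ numbers. ADIANA [2], in the analysis of He, Huang and Yuan [3], needs only $\tilde O(d+\sqrt\kappa+d\sqrt{\kappa/N})$ with random sparsification. They also prove that its rate is optimal within a class of methods based on unbiased compression.

For *sampling*, the known bounds are much weaker. Compressed Langevin methods [4, 5, 6] are unaccelerated, and their cost is polynomial in $1/\epsilon$. The recent federated Hamiltonian Monte Carlo (HMC) method of Liang et al. [7] sends full vectors for $\tilde O((d/\epsilon^2)^{1/3})$ rounds on heterogeneous data. One can also run a centralized sampler and aggregate every gradient that it requests. The number of requests can now be made $d^{o(1)}$ [8, 9]. However, Zhou and Suzuki [9] show that it is at least $e^{\Omega(\log^{1/3}d)}$ and scales as $\sqrt\kappa$, and this approach gains nothing from $N$. High-accuracy samplers with stochastic queries [10] can exploit a finite sum, but their rates are not accelerated. This leaves the following question:

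***Can federated sampling obtain the $\sqrt N$ saving of compressed optimization, while keeping acceleration and high accuracy?***

We show that it can. Our algorithm resembles FedNPG-ADMM of Lan et al. [11], which builds on FedNew [12]. That method approximates the global update and leaves the costly local quantities with the agents. It does so through consensus splitting: a public variable is tied to private ones by a quadratic penalty, and each agent maintains a dual variable. Our splitting of the momentum of HMC has a similar form. Our contributions are as follows.

1. We introduce a split Hamiltonian dynamics that preserves $\pi$ exactly. It mixes at the accelerated rate for *every* value of the penalty, so the noise in its public part can be chosen to suit the channel.
2. We give a protocol that simulates this dynamics for one unit of time in logarithmically many rounds, using short replies from randomly polled agents.
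3. We prove that the resulting sampler needs $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(d+\sqrt\kappa+d\sqrt{\kappa/N})$ uploaded bits per agent on average. Up to logarithms, this is a factor $\min\{\sqrt N,\sqrt\kappa,d\}$ below the cost of $\sqrt\kappa$ full gradients.
4. We prove that every protocol needs $\Omega(d)$ bits per agent. This determines the uplink complexity, up to logarithms, when $\kappa\le\min\{N,d^2\}$.

## 2 Background

**Communication model.** In each round, the agents selected by the protocol upload bit strings, and the server broadcasts a bit string. Who speaks is determined by the history, and messages are self-delimiting. All parties share a source of randomness. Local computation is exact and is not charged. A quantity is *public* if it is determined by the broadcasts and the shared randomness. The *upload per agent* is the total number of uploaded bits divided by $N$.

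**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|y\|=\sup_t|y_t|$ for a path $y$, and $\lfloor x\rceil$ for a nearest integer vector. The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$. The minimizer of $f$ is $x^\star$, and $f^\star=f(x^\star)$. Space is rescaled so that the smoothness constant is $1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Randomized HMC.** An epoch of randomized HMC draws $V\sim\gamma_d$ and follows
$$\dot X=V,\qquad \dot V=-\nabla f(X)\tag{1}$$
for a random time of order $\sqrt\kappa$. Mitra et al. [13] prove that an epoch contracts the KL divergence to $\pi$ by a constant factor. This followed Lu's accelerated entropy bound for underdamped Langevin dynamics [14].

**Bottleneck of federated sampling.** Gradients have size up to about $\sqrt d$ at stationarity, so compression errors do not vanish as they do near a minimizer. One remedy is to let the compression error serve as the noise of the sampler [6]. Consider underdamped Langevin dynamics with friction $\rho$. Conveying a force of size $\sqrt d$ through noise of intensity $\rho$ takes about $d/\rho$ bits per unit time. But friction slows mixing, which takes time about $\rho\kappa$ once $\rho\ge\kappa^{-1/2}$. The product is $d\kappa$, and acceleration is lost. The next section introduces noise that does not slow mixing.

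## 3 FedHMC via Momentum Splitting

We keep the exact momentum $V$ and add a copy $W$ that moves the position. The two are coupled through the augmented energy
$$H=f(X)-f^\star+\tfrac12|V|^2+\tfrac12|W-V|^2 .$$
For a penalty rate $\rho>0$, the *split dynamics* is
$$dX=W\,dt,\qquad dV=-\nabla f(X)\,dt,\qquad dW=\big[\rho(V-W)-2\nabla f(X)\big]dt+\sqrt{2\rho}\,dB.\tag{2}$$
It preserves the law proportional to $e^{-H}$, whose $X$-marginal is $\pi$. Friction pulls $W$ toward $V$, and $V$ itself has no friction.

The pair $(X,W)$ will be public, while $V$ is stored across the agents as
$$V=v+\frac1N\sum_{i=1}^N\lambda_i .$$
Here $v$ is public and $\lambda_i$ is the private dual variable of agent $i$. Let $g_i=\nabla f_i-c_i$, where the constant vectors $c_i$ sum to zero. They approximate $\nabla f_i(x^\star)$, which are, up to sign, the optimal multipliers of consensus ADMM.

Time is divided into *blocks* of length $\tau\le1$. Given the state at the start of a block, any continuous path $y$ with $y_0=0$ drives the system
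$$dX=W\,dt,\qquad dW=\rho(v-W)\,dt+\sqrt{2\rho}\,dy,\qquad d\lambda_i=-g_i(X)\,dt.\tag{3}$$
If $y$ is public, agent $i$ can compute its *local drift*
$$b_i(t,y)=\frac{\rho\lambda_i(t)-2g_i(X_t)}{\sqrt{2\rho}}$$
without communication. Write $\bar b=\frac1N\sum_ib_i$. Substitution shows that (3) becomes (2) when it is driven by the solution of
$$dY_t=\bar b(t,Y)\,dt+dB_t,\qquad Y_0=0.\tag{4}$$
It therefore suffices to produce a public path with law (4). Algorithm 1 does this block by block. Its parameters are an integer $\omega\in[1,N]$, an odd integer $M$ of logarithmic size, and
$$\rho=1/\omega,\qquad K=\lceil\sqrt{12\kappa}\rceil,\qquad A=50\sqrt{\omega dM},\qquad n=\lceil A^2M^3\rceil .$$
All random draws use the shared randomness.

---

**Algorithm 1: FedHMC-Split**

**Input:** a public point $\hat x$ with $f(\hat x)-f^\star\le dM$.

1. Agent $i$ uploads $\hat c_i=\lfloor\nabla f_i(\hat x)\rceil$. The server broadcasts the sum, and $c_i\leftarrow\hat c_i-\frac1N\sum_j\hat c_j$.
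2. Draw $X\sim\mathcal N(\hat x,I/2)$.
3. **for** each of $M$ epochs **do**
4. &emsp; Draw $T\sim\mathrm{Unif}[0,\sqrt{12\kappa}]$ and $v,U\sim\gamma_d$. Set $W\leftarrow v+U$, $\lambda_i\leftarrow0$, $\tau\leftarrow T/K$.
5. &emsp; **for** block $j=1,\dots,K$ **do**
6. &emsp;&emsp; Agent $i$ uploads $\beta_i=\big\lceil(\rho|\lambda_i|+2|g_i(X)|+3|W|+3|v|)/\sqrt{2\rho}\big\rceil$, and the server relays it. Abort if $\frac1N\sum_i\beta_i>A$.
7. &emsp;&emsp; Obtain a public path $Y$ on $[0,\tau]$ from Algorithm 2.
8. &emsp;&emsp; Advance $X,W,\lambda_i$ by (3) with $y=Y$.
9. &emsp;&emsp; If $\omega$ divides $j$, agent $i$ uploads $\lfloor\lambda_i\rceil$ and subtracts it from $\lambda_i$. The server broadcasts the sum, and the average is added to $v$.

**Output:** $X$.

---

Line 9 leaves $V$ exactly unchanged and keeps the duals small. It costs $\tilde O(Nd/\omega)$ bits per block. Line 7 will cost $\tilde O(n)=\tilde O(d\omega)$ bits per block, summed over all agents. The choice $\omega\approx\sqrt N$ balances the two.

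**Remark.** The splitting structure resembles that of [11], but instead of an ADMM iteration we run (2), which belongs to the general family of diffusions in [15]. Split Gibbs samplers [16] are also inspired by ADMM. They duplicate the position, which changes the target, whereas duplicating the momentum does not. Keeping the rounding residual in line 9 is error feedback [17].

**A Gaussian code.** Suppose that agent $i$ holds $\mu_i\in\mathbb R^d$ and that $p$ is a public distribution on the agents. We want a public vector with law close to $\mathcal N(\sum_ip_i\mu_i,I)$. Rejection sampling from shared proposals is the usual tool [18], but its output is discontinuous in $\mu$. We need a Lipschitz version, because it will run inside a fixed-point iteration.

Let $[z]$ denote $z$ clipped to $[-\frac12,\frac12]$, and define
$$\Phi(z_1,\dots,z_M)=\frac12\sum_{j=0}^M\frac1{j!}\prod_{l=1}^j[z_l],\qquad u(\theta)=\frac1{\sqrt M}\Big(1,\ \big(\sqrt2\cos2\pi j\theta,\ \sqrt2\sin 2\pi j\theta\big)_{j=1}^{(M-1)/2}\Big).$$
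Product estimators of the exponential such as $\Phi$ are used for sampling in [10, 19].

A *seed* consists of three independent objects: a standard Gaussian matrix $\Xi\in\mathbb R^{d\times M}$, i.i.d. indices $I_{m,l}\sim p$ for $0\le m\le M-2$ and $1\le l\le M$, and $\vartheta\sim\mathrm{Unif}[0,1]$. Agent $I_{m,l}$ uploads the sketch $s_{m,l}=\Xi^\top\mu_{I_{m,l}}\in\mathbb R^M$, rounded with Euclidean error at most $\upsilon=2^{-M}$. The server relays the sketches, and everyone computes
$$a_m(\theta)=\Phi\big((s_{m,l}\cdot u(\theta))_{l=1}^M\big)\quad(m\le M-2),\qquad a_{M-1}\equiv1,$$
$$q(\theta)=\sum_{m=0}^{M-1}a_m(\theta)\prod_{j<m}\Big(1-a_j\big(\theta-\tfrac{m-j}M\big)\Big).\tag{5}$$
The function $q$ is a probability density on $[0,1)$. The output is $Z(\mu)=\Xi u(\theta^*)$, where $\theta^*$ is the $\vartheta$-quantile of $q$.

**Simulating a block.** Set
$$p_i=\frac{\beta_i+A}{\sum_j(\beta_j+A)},\qquad \tilde b_i=\frac{b_i}{Np_i},\qquad\text{so that }\sum_ip_i\tilde b_i=\bar b .$$
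Divide $[0,\tau]$ into $n$ *cells* of length $\eta=\tau/n$. Let $t_k=k\eta$, and let $t^-$ be the left endpoint of the cell containing $t$. Define
$$\mu_{k,i}(y)=\sqrt\eta\,\tilde b_i(t_k,y),\qquad D_i(t)=\tilde b_i(t,y)-\tilde b_i(t^-,y),\qquad S_i(t)=\tilde b_i(t,y)+\tilde b_i(t^-,y).$$

A *probe* of a public path $y$ draws, independently, $t\sim\mathrm{Unif}[0,\tau]$, $I,I'\sim p$ and $\zeta\sim\gamma_d$. It returns
$$\hat\ell=n\int_{t^-}^{t^-+\eta}D_I(s)\cdot dy_s-\frac\tau2\big(\zeta\cdot D_I(t)\big)\big(\zeta\cdot S_{I'}(t)\big).\tag{6}$$
This requires three scalars, which are uploaded with error at most $\upsilon$ and relayed. The integral is a Riemann–Stieltjes integral, since $D_I$ is Lipschitz within a cell.

---

**Algorithm 2: One block**

1. For each cell, draw a seed and a Brownian bridge. Let $Y^0$ be the concatenation of the bridges.
2. **for** $r=1,\dots,M$ **do**
3. &emsp; In one round, compute $Z_k^r=Z(\mu_k(Y^{r-1}))$ for all cells $k$, each with its own seed.
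4. &emsp; Let $Y^r$ be $Y^0$ plus the piecewise linear path from $0$ with increments $\sqrt\eta\,Z^r_k$.
5. In one round, make $M$ independent probes $\hat\ell_1,\dots,\hat\ell_M$ of $Y^M$.
6. With probability $\Phi(\hat\ell_1,\dots,\hat\ell_M)$, return $Y^M$. Otherwise start a new *attempt* at line 1.

---

Lines 2–4 form a Picard iteration, as in parallel sampling [20, 21], with the seeds held fixed. They simulate (4) with the drift frozen on each cell. Lines 5–6 remove the resulting bias by rejection on path space, following [22, 23].

## 4 Convergence Analysis

We use the standard conditions of compressed optimization [3]. No similarity between agents is required.

**Assumption 4.1.**

1. Each $f_i$ is twice continuously differentiable, with $0\preceq\nabla^2f_i\preceq I$.
2. The average satisfies $\nabla^2f\succeq\kappa^{-1}I$.
3. A bound $G\ge\max\{1,\max_i|\nabla f_i(0)|\}$ is known.

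Let $\Lambda=\log(2Nd\kappa G/\epsilon)$. The notation $\tilde O$ hides fixed powers of $\Lambda$.

The input $\hat x$ is obtained by annealing. The potentials $f_i^\Theta(x)=f_i(\sqrt\Theta x)/\Theta$ satisfy Assumption 4.1 for every $\Theta\ge1$. The *full protocol* runs Algorithm 1 on them for $\Theta=2^{\lceil\log_2(\kappa G^2)\rceil},\dots,2,1$. The first input is $0$, and each later input is $\sqrt2$ times the previous output.

Let $J$ be the total number of blocks. The protocol also aborts if a number to be uploaded exceeds $2^M$ in magnitude, or if more than $12J$ attempts are needed. On any abort it outputs $0$.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\epsilon\in(0,\frac12]$. Let $M$ be the smallest odd integer above $C_0\Lambda$, for a sufficiently large absolute constant $C_0$. Then the output of the full protocol is within total variation distance $\epsilon$ of $\pi$. Every execution uses $O(\sqrt\kappa\,\Lambda^3)$ rounds, broadcasts $\tilde O(\sqrt\kappa(d\omega+N))$ bits, and uploads*
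$$\tilde O\Big(Nd+\sqrt\kappa\big(N+d\omega+Nd/\omega\big)\Big)$$
*bits in total. For $\omega=\lceil\sqrt N\rceil$, the upload per agent is*
$$\tilde O\Big(d+\sqrt\kappa+d\sqrt{\kappa/N}\Big).$$

**Proof sketch.** We represent the friction and noise in (2) by a bath of harmonic oscillators, a device from statistical mechanics [24]. The position then follows an ordinary Hamiltonian flow for a convex potential in a larger space. The bound of [13] does not depend on the dimension, so it survives the limit of an infinite bath, for any $\rho$. Next, the Lipschitz property of the code makes the Picard error decay geometrically, up to a rounding term. Finally, an energy bound shows that aborts are unlikely. Appendix A contains the full proof.

**Table 1: Communication in the worst case over Assumption 4.1.**

| Method | Task | Rounds | Upload per agent |
|---|---|---|---|
| AFHMC [7] (fixed $\kappa$, each $f_i$ strongly convex) | sampling, $W_2$ | $\tilde O((d/\epsilon^2)^{1/3})$ | $\tilde O(d^{4/3}\epsilon^{-2/3})$ reals |
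| Centralized sampler with $Q$ gradient queries | sampling, TV | at most $Q$ | $Qd$ reals |
| ADIANA [2, 3] | optimization | $\tilde O(\sqrt\kappa)$ | $\tilde O(d+\sqrt\kappa+d\sqrt{\kappa/N})$ reals |
| **FedHMC-Split** | sampling, TV | $\tilde O(\sqrt\kappa)$ | $\tilde O(d+\sqrt\kappa+d\sqrt{\kappa/N})$ bits |

No advance in centralized sampling can bring the second row down to the last. The number $Q$ does not decrease with $N$, and it exceeds every power of $\log d$ already for $\kappa=2$ [9].

## 5 Tightness

When $\kappa\le\min\{N,d^2\}$, Theorem 4.2 gives $\tilde O(d)$ bits per agent. The next result, proved in Appendix B, shows that this is optimal up to logarithms.

**Proposition 5.1.** *Let $\kappa\ge1$ and $G=4N\sqrt d$. Any protocol with total variation error at most $1/10$ on all instances of Assumption 4.1 has, on some instance, an expected upload of at least $d/3$ bits per agent.*

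For larger $\kappa$ we do not prove a matching lower bound. Sampling is, however, at least as hard as optimization. By (10) below, a sample for $f^\Theta$ gives, after rescaling, an $O(\Theta d)$-minimizer of $f$ with constant probability. A better sampling bound would thus give a correspondingly better bound for optimization. The lower bound of [3] rules this out, up to logarithms, for the class of methods considered there.

## 6 Conclusion & Discussion

Federated sampling from a smooth, strongly log-concave posterior can be done with the rounds and the upload of accelerated compressed optimization, up to logarithmic factors. Splitting the momentum is what makes this possible. The exact part stays with the agents and provides acceleration, while the noisy public part is cheap to communicate.

**Limitations.** (1) Optimality among all protocols is proved only for $\kappa\le\min\{N,d^2\}$. (2) The upload bound is an average over agents, and the uplink saving lengthens the broadcast by a factor of about $\omega$. (3) The model assumes shared randomness and exact local computation, including integrals of $\nabla f_i$ along public curves. (4) The logarithmic factors are large, and we report no experiments.

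## Appendix A: Proof of Theorem 4.2

Call a quantity *negligible* if it is at most $(2Nd\kappa GM)^Ce^{-cM}$, where $C,c$ do not depend on $C_0$. Sums of polynomially many negligible quantities are negligible, and so are their square roots. It suffices to show that the total error is negligible and then take $C_0$ large.

We use two elementary facts about total variation.

- **Chain rule.** The distance between the laws of two finite random sequences is at most the sum of the expected distances between their conditional laws given the past. The expectation may be taken under either law.
- **Normalization.** If a nonnegative measure is within $L^1$ distance $\delta$ of a probability measure, its normalization is within $2\delta$.

We also use the following result. It is Theorem 2 of [13] for one iteration and the uniform base density, after rescaling space and dropping a nonnegative term on the left.

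**Lemma A.1** ([13]). *Let $F$ be a convex $C^2$ function with Lipschitz gradient on a Euclidean space, such that $\Pi\propto e^{-F}$ is a probability measure. Let $\nu_0$ have a positive density, a finite second moment and $\mathrm{KL}(\nu_0\|\Pi)<\infty$. Start the flow (1) for $F$ from a position with law $\nu_0$ and an independent standard Gaussian momentum. Stop it at an independent time that is uniform on $[0,\sqrt3S]$. The law $\nu_1$ of the final position satisfies*
$$\mathrm{KL}(\nu_1\|\Pi)\le\frac89\,\mathrm{KL}(\nu_0\|\Pi)+\frac{W_2^2(\nu_0,\Pi)}{9S^2}.$$

### A.1 Mixing of the split dynamics

Put $U=W-V$. Then (2) reads
$$dX=(V+U)\,dt,\qquad dV=-\nabla f(X)\,dt,\qquad dU=-\nabla f(X)\,dt-\rho U\,dt+\sqrt{2\rho}\,dB.\tag{7}$$
The vector field $(V+U,-\nabla f,-\nabla f)$ is divergence-free and conserves $H$. The remaining Ornstein–Uhlenbeck part preserves $\gamma_d$. The coefficients are globally Lipschitz, so $\pi\otimes\gamma_d\otimes\gamma_d$ is invariant.

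**Lemma A.2.** *Let $\rho>0$ and $(X_0,V_0,U_0)\sim\nu\otimes\gamma_d\otimes\gamma_d$. Let $T\sim\mathrm{Unif}[0,\sqrt{12\kappa}]$ be independent. Then $\mathrm{KL}(\mathrm{law}(X_T)\|\pi)\le\frac{17}{18}\mathrm{KL}(\nu\|\pi)$.*

*Proof.* Assume that the right side is finite. Talagrand's inequality gives $W_2^2(\nu,\pi)\le2\kappa\,\mathrm{KL}(\nu\|\pi)$, so $\nu$ has a finite second moment. We may assume that $\nu$ has a positive density. Otherwise, apply the result to $(1-a)\nu+a\pi$ and let $a\downarrow0$, using convexity and lower semicontinuity of KL.

Solving (7) for $V$ and $U$ gives
$$\dot X_t=V_0+\Gamma_t-\int_0^t\big(1+\chi(t-s)\big)\nabla f(X_s)\,ds,\qquad\chi(t)=e^{-\rho|t|}.\tag{8}$$
Here $\Gamma$ is a centered Gaussian process with covariance $\chi(t-s)I$, independent of $(X_0,V_0,T)$.

Fix an integer $R$, and let $\alpha_k>0$ be the $\frac{2k-1}{2R}$-quantile of the absolute value of a Cauchy variable of scale $\rho$, for $k=1,\dots,R$. On $(\mathbb R^d)^{R+1}$ define the smooth convex potential
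$$F(z_0,\dots,z_R)=f(x)+\frac12\sum_{k=1}^R\alpha_k^2|z_k|^2,\qquad x=z_0+R^{-1/2}\sum_{k=1}^Rz_k.$$
Under $\Pi\propto e^{-F}$, the variables $x,z_1,\dots,z_R$ are independent, with $x\sim\pi$ and $z_k\sim\mathcal N(0,\alpha_k^{-2}I)$. Let $\nu_0$ be the same law with $x\sim\nu$. Then $\mathrm{KL}(\nu_0\|\Pi)=\mathrm{KL}(\nu\|\pi)$. A coupling that changes only $z_0$ shows that $W_2(\nu_0,\Pi)\le W_2(\nu,\pi)$.

Let $X^R_t$ be the value of $x$ along the Hamiltonian flow for $F$ started from $\nu_0$. Lemma A.1 with $S=2\sqrt\kappa$ and data processing give
$$\mathrm{KL}(\mathrm{law}(X_T^R)\|\pi)\le\Big(\frac89+\frac{2\kappa}{36\kappa}\Big)\mathrm{KL}(\nu\|\pi)=\frac{17}{18}\mathrm{KL}(\nu\|\pi).$$

The equations of this flow are $\ddot z_0=-\nabla f(x)$ and $\ddot z_k=-\alpha_k^2z_k-R^{-1/2}\nabla f(x)$. By variation of constants, $X^R$ solves (8) with $V_0=\dot z_0(0)$ and with $\chi,\Gamma$ replaced by
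$$\chi_R(t)=\frac1R\sum_{k=1}^R\cos\alpha_kt,\qquad\Gamma^R_t=R^{-1/2}\sum_{k=1}^R\big(\dot z_k(0)\cos\alpha_kt-\alpha_kz_k(0)\sin\alpha_kt\big).$$
The process $\Gamma^R$ is centered Gaussian with covariance $\chi_R(t-s)I$, and is independent of $(X_0,V_0,T)$.

We have $|\chi_R|\le1$. Also $\chi_R\to\chi$ pointwise, because $\chi$ is the Cauchy characteristic function. Hence the covariances of the Gaussian processes $\int_0^\cdot\Gamma^R$ converge. Their increments over $[s,t]$ have second moment at most $d(t-s)^2$, so they are tight. They therefore converge in law to $\int_0^\cdot\Gamma$ in $C([0,\sqrt{12\kappa}];\mathbb R^d)$.

Under a Skorokhod coupling, the integrated form of (8) and Grönwall's inequality give $X^R\to X$ uniformly. Lower semicontinuity of KL completes the proof. ∎

### A.2 The Gaussian code

**Lemma A.3.** *Fix $\mu,\mu'\in(\mathbb R^d)^N$ and let $\Delta=\max_i|\mu_i-\mu_i'|$. Compute $Z=Z(\mu)$ and $Z'=Z(\mu')$ from the same seed. Then:*

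*(a) $\mathbb E|Z-Z'|^2\le CdM^4(\Delta+\upsilon)^2$.*

*(b) $|\mathbb EZ-\mathbb EZ'|\le C\Delta+C\sqrt dM^2\upsilon$ and $\mathrm{TV}(Z,Z')\le C(\Delta+\upsilon)$.*

*(c) If $\max_i|\mu_i|\le M^{-1/2}$, then $\mathrm{TV}\big(Z,\mathcal N(\bar\mu,I)\big)\le Ce^{-cM}$, where $\bar\mu=\sum_ip_i\mu_i$.*

*Proof.* Since $|2\Phi-1|\le e^{1/2}-1$, we have $\Phi\in[\frac16,\frac56]$. Since $\frac12\sum_jj2^{1-j}/j!<1$, the function $\Phi$ is $1$-Lipschitz in the maximum norm.

The curve $u$ satisfies $|u|=1$ and $|u'|\le CM$. The Dirichlet kernel identity shows that the vectors $u(\theta+m/M)$, $0\le m<M$, are orthonormal for every $\theta$.

Consider the following experiment. Draw $\theta_0$ uniformly on $[0,1)$ and try the points $\theta_m=\theta_0+m/M \pmod 1$ in order, accepting $\theta_m$ with probability $a_m(\theta_m)$. Given the sketches, the first accepted point has density (5). Thus $q$ is a density, and $q\ge a_0\ge\frac16$.

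Suppose that every sketch changes by at most $\sigma$ in norm. Then each $a_m$ changes by at most $\sigma$, and $q$ changes pointwise by at most $\sum_m(m+1)(5/6)^{m-1}\sigma\le44\sigma$. Because $q\ge\frac16$, each quantile moves by at most $264\sigma$. The output therefore moves by at most $CM\|\Xi\|_F\,\sigma$.

(a) We may take $\sigma=2\upsilon+\max_{m,l}|\Xi^\top(\mu_{I_{m,l}}-\mu'_{I_{m,l}})|$. Gaussian concentration and a union bound over fewer than $M^2$ pairs give $\mathbb E\sigma^4\le CM^2(\Delta+\upsilon)^4$. Also $\mathbb E\|\Xi\|_F^4\le3d^2M^2$. Now apply Cauchy–Schwarz.

(b) By the perturbation bound above, rounding changes the law of $Z$ by at most $44\upsilon$ in total variation, and its mean by at most $C\sqrt dM^2\upsilon$. So consider exact sketches.

In the experiment, the proposals $\xi_m=\Xi u(\theta_m)$ are independent with law $\gamma_d$, and the trials use independent indices. Averaging over the indices, a proposal $\xi$ other than the last is accepted with probability
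$$\varphi(\xi)=\frac12\sum_{j=0}^M\frac{\psi(\xi)^j}{j!},\qquad\psi(\xi)=\sum_ip_i[\mu_i\cdot\xi].$$
With $\bar\varphi=\int\varphi\,d\gamma_d\in[\frac16,\frac56]$, the density of $Z$ relative to $\gamma_d$ is
$$h_\mu=\frac{1-(1-\bar\varphi)^{M-1}}{\bar\varphi}\,\varphi+(1-\bar\varphi)^{M-1}.$$
Both coefficients are bounded and Lipschitz in $\bar\varphi$, uniformly in $M$. Replacing $\mu$ by $\mu'$ changes $\psi$, and hence $\varphi$, by at most $\Delta$ in $L^2(\gamma_d)$. So $\|h_\mu-h_{\mu'}\|_{L^2(\gamma_d)}\le C\Delta$. This bounds the total variation distance. Testing against $e\cdot\xi$ for unit vectors $e$ bounds the difference of the means.

(c) Each $\mu_i\cdot\xi$ is Gaussian with variance at most $1/M$. Clipping changes it by at most $Ce^{-cM}$ in $L^2(\gamma_d)$, so $\|\psi-\bar\mu\cdot\xi\|_{L^2(\gamma_d)}\le Ce^{-cM}$. The Taylor remainder satisfies $|2\varphi-e^\psi|\le2^{-M}$. Using $|e^a-e^b|\le|a-b|(e^a+e^b)$ and Cauchy–Schwarz, we get $\|2\varphi-e^{\bar\mu\cdot\xi}\|_{L^1(\gamma_d)}\le Ce^{-cM}$. Normalization and $(1-\bar\varphi)^{M-1}\le(5/6)^{M-1}$ give the claim. ∎

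### A.3 One block

**Lemma A.4.** *Fix any state at the start of a block with $\frac1N\sum_i\beta_i\le A$. The output of Algorithm 2 is within negligible total variation distance of the law $P$ of (4). The probability that it needs to upload a number of magnitude above $2^M$ is negligible.*

*Proof.* **Step 1: bounds on the drifts.** Solving (3) gives
$$W_t=e^{-\rho t}W_0+(1-e^{-\rho t})v+\sqrt{2\rho}\Big(y_t-\rho\int_0^te^{-\rho(t-s)}y_s\,ds\Big).$$
Hence $|W_t|\le|W_0|+|v|+2\sqrt{2\rho}\,\|y\|$. For two driving paths,
$$X_t-X'_t=\sqrt{2\rho}\int_0^te^{-\rho(t-s)}(y_s-y'_s)\,ds.$$
Since $g_i$ is $1$-Lipschitz and $\rho,\tau\le1$, it follows that
$$|b_i(t,y)-b_i(t,y')|\le3\int_0^t|y_s-y_s'|\,ds.$$
In particular, (4) has a unique strong solution.

The time derivative of $\rho\lambda_i-2g_i(X)$ has norm at most $|g_i(X_0)|+3\sup_t|W_t|$. So $|b_i(0,y)|\le\beta_i$, and $t\mapsto b_i(t,y)$ is $(\beta_i+6\|y\|)$-Lipschitz. Because $Np_i\ge(\beta_i+A)/(2A)$, every agent satisfies
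$$|\tilde b_i(t,y)-\tilde b_i(t,y')|\le6\int_0^t|y_s-y'_s|\,ds,\qquad|\tilde b_i(t,y)|+n|D_i(t)|\le C(A+\|y\|).\tag{9}$$

Let $\hat P$ be the law of the solution of $dY=\bar b(t^-,Y)\,dt+dB$. Under both $P$ and $\hat P$, the drift has norm at most $2A+3\int_0^t|Y_s|\,ds$. Grönwall's inequality gives $\|Y\|\le e^3(2A+\|B\|)$. Call a path *tame* if $\|y\|\le6e^3A$. We have $\|B\|\le2\sqrt d+\sqrt{2M}\le4A$ with probability at least $1-e^{-M}$. So under either law, $Y$ is tame with at least this probability, and $\mathbb E\|Y\|^4\le CA^4$.

**Step 2: the Picard iteration contracts.** Consider one attempt. Let $\mathcal F_k$ be generated by the seeds and bridges of cells $0,\dots,k-1$. By induction on $r$, the restriction of $Y^r$ to $[0,t_k]$ is $\mathcal F_k$-measurable. Thus Lemma A.3 applies to cell $k$ conditionally on $\mathcal F_k$. For $r\ge1$ put
$$e_r(k)=\max_{j\le k}\mathbb E|Y^r_{t_j}-Y^{r-1}_{t_j}|^2,\qquad\Delta_k^r=\max_i|\mu_{k,i}(Y^r)-\mu_{k,i}(Y^{r-1})|.$$
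The bridges cancel in $Y^r-Y^{r-1}$, which is therefore linear on each cell. By (9), $\mathbb E(\Delta^r_k)^2\le36\eta\,e_r(k)$.

Next,
$$Y^{r+1}_{t_k}-Y^r_{t_k}=\sqrt\eta\sum_{j<k}(Z_j^{r+1}-Z^r_j).$$
Split each summand into its conditional mean $m_j$ given $\mathcal F_j$ and a martingale difference. Using $\eta k\le1$ and Lemma A.3(a, b),
$$\begin{aligned}\mathbb E|Y^{r+1}_{t_k}-Y^r_{t_k}|^2&\le2\sum_{j<k}\mathbb E|m_j|^2+2\eta\sum_{j<k}\mathbb E|Z^{r+1}_j-Z^r_j|^2\\&\le C(1+\eta dM^4)\sum_{j<k}\mathbb E(\Delta^r_j)^2+CndM^4\upsilon^2.\end{aligned}$$
Since $n\ge dM^4$ and $\eta\le1/n$, there is an absolute constant $C_1$ such that
$$e_{r+1}(k)\le C_1\eta\sum_{j<k}e_r(j)+Cn^2\upsilon^2.$$

Define the potential $\Psi_r=\max_ke^{-4C_1t_k}e_r(k)$. As $\eta\sum_{j<k}e^{4C_1t_j}\le e^{4C_1t_k}/(4C_1)$, we obtain
$$\Psi_{r+1}\le\tfrac14\Psi_r+Cn^2\upsilon^2.$$
Every output of the code has norm at most $\|\Xi\|_F$, so $\Psi_1\le ndM\le n^2$. Hence $\Psi_M\le Cn^24^{-M}$, and each $\mathbb E\Delta_k^M$ is negligible.

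**Step 3: the law of the proposal.** Build a path $Y^\circ$ cell by cell, with increment $\sqrt\eta\,Z(\mu_k(Y^\circ))$ and an independent bridge on cell $k$.

Given $\mathcal F_k$, the variable $Z^M_k$ has the law of the code at $\mu_k(Y^{M-1})$. By Lemma A.3(b), this is within $C(\Delta_k^M+\upsilon)$ of the law of the code at $\mu_k(Y^M)$. The latter depends only on the past of $Y^M$. By convexity, conditioning on this past in place of $\mathcal F_k$ does not increase the expected distance. The bridge on cell $k$ is independent in both constructions. The chain rule now shows that $\mathrm{TV}(Y^M,Y^\circ)$ is negligible.

Under $\hat P$, the increment on cell $k$ is $\sqrt\eta$ times a $\mathcal N(\sum_ip_i\mu_{k,i},I)$ vector, and the bridge is independent. On tame paths, (9) gives $|\mu_{k,i}|\le CA/\sqrt n\le M^{-1/2}$ for large $M$. Lemma A.3(c) and the chain rule under $\hat P$ give $\mathrm{TV}(Y^\circ,\hat P)\le n(Ce^{-cM}+e^{-M})$. Therefore $\mathrm{TV}(Y^M,\hat P)$ is negligible.

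**Step 4: the rejection step.** Both drifts have linear growth in $\|y\|$, so Girsanov's theorem applies under Beneš's condition [25, Corollary 3.5.16]. It gives $dP/d\hat P=e^\ell$, where
$$\ell(y)=\int_0^\tau\bar D\cdot dy-\frac12\int_0^\tau\bar D\cdot\bar S\,dt,\qquad\bar D=\sum_ip_iD_i,\quad\bar S=\sum_ip_iS_i.$$
Since $I$ and $I'$ are independent, an unrounded probe satisfies $\mathbb E[\hat\ell\mid y]=\ell(y)$.

Let $Y$ have law $P$ or $\hat P$, and condition on the probe's $t,I,I'$. Write $dY$ in (6) as a drift plus $dB$. On tame paths, (9) gives three estimates.

- The drift part of the first term has magnitude at most $CA^2/n\le CM^{-3}$.
- The martingale part of the first term has quadratic variation at most $CA^2/n\le CM^{-3}$.
- Given $Y$, the second term is $\tau/2$ times a product of two centered Gaussians whose standard deviations multiply to at most $CA^2/n\le CM^{-3}$.

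The exponential martingale inequality and Gaussian tail bounds yield $\Pr(|\hat\ell|>\frac12)\le Ce^{-cM}$.

Integration by parts and (9) bound the first term of (6) by $C(A+\|Y\|)\|Y\|$ on every path. Thus $\hat\ell$ and the three uploaded scalars have second moments at most $CA^4$. It follows that rounding and clipping change $\hat\ell$ by a negligible amount in $L^1$.

Let $\psi(y)\in[-\frac12,\frac12]$ be the conditional mean of a rounded and clipped probe. We have shown that $\mathbb E|\psi-\ell|$ is negligible under both $P$ and $\hat P$. By Markov's inequality, so are $P(|\ell|>1)$ and $\hat P(|\ell|>1)$.

A path $y$ is accepted with probability $\varphi(y)=\frac12\sum_{j\le M}\psi(y)^j/j!$. Separating the cases $|\ell|\le1$ and $|\ell|>1$ gives
$$\|2\varphi-e^\ell\|_{L^1(\hat P)}\le2^{-M}+e\,\mathbb E_{\hat P}|\psi-\ell|+2\hat P(|\ell|>1)+P(|\ell|>1),$$
which is negligible. Attempts are i.i.d., so the output law is the normalization of $2\varphi\cdot\mathrm{law}(Y^M)$. Step 3 and normalization prove the first claim.

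**Step 5: magnitudes.** Every iterate satisfies $\|Y^r\|\le\|Y^0\|+\sum_k\|\Xi_k\|_F$. By (9) and the pathwise bound in Step 4, the magnitudes of all numbers uploaded in one attempt have an expected sum of at most $n^C$. Markov's inequality bounds the probability of an overflow in one attempt by $n^C2^{-M}$. Since $\Phi\ge\frac16$, the expected number of attempts is at most $6$. ∎

### A.4 Completing the proof

*Proof of Theorem 4.2.* Convexity gives $f(x^\star+z/2)-f^\star\le\frac12(f(x^\star+z)-f^\star)$. Exponentiating and integrating over $z$ yields
$$\mathbb E_\pi\,e^{(f-f^\star)/2}\le2^d.\tag{10}$$
Each $f_i$ is convex and $1$-smooth, so $|\nabla f_i(x)-\nabla f_i(x^\star)|^2$ is at most twice the Bregman divergence of $f_i$ between $x$ and $x^\star$. Averaging gives
$$\frac1N\sum_i|\nabla f_i(x)-\nabla f_i(x^\star)|^2\le2(f(x)-f^\star).\tag{11}$$

**The ideal run.** Fix a valid input $\hat x$. The *ideal run* is Algorithm 1 without aborts and with an exact draw from (4) in line 7. In each epoch it follows (2), starting from fresh $V,U\sim\gamma_d$.

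Smoothness gives $|\nabla f(\hat x)|^2\le2dM$, and hence $f(x)-f^\star\le2dM+|x-\hat x|^2$. Strong convexity gives $f(x)-f^\star\ge|x-x^\star|^2/(2\kappa)$. Together these bound the density of $\mathcal N(\hat x,I/2)$ relative to $\pi$ by
$$e^{2dM}(2\kappa)^{d/2}\le4^{-d}e^{3dM}.\tag{12}$$
By Lemma A.2, the KL divergence after $M$ epochs is at most $3dMe^{-M/18}$. By Pinsker's inequality, the ideal output is within negligible distance of $\pi$.

**The ideal run passes the checks.** Condition on the epoch lengths. The dynamics and the refreshments preserve $\pi\otimes\gamma_d\otimes\gamma_d$, so the density bound (12) holds for $(X,V,U)$ at all times. Under the invariant law, (10) gives $\mathbb Ee^{H/2}\le4^d$. Hence $\mathbb Ee^{H_t/2}\le e^{3dM}$ for all $t$.

Consider the event that, for every block, both the initial value of $H$ and its time average are at most $8dM$. By Markov's and Jensen's inequalities, it fails with probability at most $2MKe^{-dM}$. We work on this event.

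By (11), the root mean square over $i$ of $|\hat c_i-\nabla f_i(x^\star)|$ is at most $2\sqrt{dM}$. The vectors $\nabla f_i(x^\star)$ sum to zero, so centering gives the same bound for $c_i$. Using (11) again,
$$\frac1N\sum_i|g_i(X_t)|\le\sqrt{2H_t}+2\sqrt{dM}.$$
This is at most $6\sqrt{dM}$ at the start of each block, and so is its integral over each block.

After line 4 or an execution of line 9, we have $|\lambda_i|\le\sqrt d/2$ and $|v-V|\le\sqrt d/2$. At most $\omega$ blocks pass between such times. Therefore, at the start of each block,
$$\frac1N\sum_i\rho|\lambda_i|\le7\sqrt{dM},\qquad|W|\le8\sqrt{dM},\qquad|v|\le5\sqrt{dM}.$$
The first bound also holds just before line 9. It follows that
$$\frac1N\sum_i\beta_i\le1+58\sqrt{\omega dM/2}\le A.$$
The numbers uploaded in lines 6 and 9 are polynomially bounded. So are those in line 1, since $|\nabla f_i(\hat x)|\le G+\kappa G+\sqrt{2\kappa dM}$. All are below $2^M$ when $C_0$ is large.

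**The actual run.** Couple it with the ideal run block by block, using Lemma A.4. There are $MK$ blocks, so the two runs agree except with negligible probability. Thus, from any valid input and ignoring the cap on attempts, Algorithm 1 has negligible error.

**Annealing.** Since $f(0)-f^\star\le\kappa G^2/2$, the first input is valid. Let $X$ be an exact sample for $f^{2\Theta}$. Then
$$f^\Theta(\sqrt2X)-\min f^\Theta=2\big(f^{2\Theta}(X)-\min f^{2\Theta}\big).$$
By (10), this exceeds $dM$ with probability at most $2^de^{-dM/4}$. Hence all $O(\Lambda)$ inputs are valid, except with negligible probability.

Each attempt succeeds with conditional probability at least $\frac16$. By the Chernoff bound, more than $12J$ attempts are needed with probability at most $e^{-J/4}\le e^{-M/4}$. The total error is therefore negligible, and is at most $\epsilon$ for large $C_0$.

**Communication.** We have $J=O(\sqrt\kappa\,\Lambda^2)$. Each attempt takes $M+1$ rounds, which gives $O(\sqrt\kappa\,\Lambda^3)$ rounds in total. Every uploaded number takes $O(M)$ bits. The lines of Algorithm 1 contribute as follows.

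| Line | Numbers uploaded in the full protocol |
|---|---|
| 1 | $O(Nd\Lambda)$ |
| 6 | $NJ$ |
| 7 | $O(JnM^4)=\tilde O(d\omega\sqrt\kappa)$ |
| 9 | at most $NdJ/\omega$ |

Their sum gives the stated upload. The server relays the messages of lines 6 and 7 and broadcasts only sums in lines 1 and 9, which gives the broadcast bound. ∎

## Appendix B: Proof of Proposition 5.1

Let $z_1,\dots,z_N$ be independent and uniform on $\{0,1\}^d$, and set
$$f_i(x)=\tfrac12|x|^2-4N\,z_i\cdot x.$$
Assumption 4.1 holds, and $\pi=\mathcal N(4\sum_iz_i,I)$.

Fix an agent $i$, and let $X$ be the output. Given the other inputs $z_{-i}$, rounding $X_j/4$ recovers the bit $z_{ij}$. The error probability is at most $\Pr(|\mathcal N(0,1)|\ge2)+0.1<0.15$. Let $\mathcal R$ denote all the randomness of the protocol. With $h_2$ the binary entropy, Fano's inequality gives
$$I(z_i;X\mid z_{-i},\mathcal R)\ge d\big(1-h_2(0.15)\big)\ge d/3.$$

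Given $z_{-i}$ and $\mathcal R$, the output is a function of the concatenated uploads of agent $i$, and the possible concatenations form a prefix-free set. Their expected length is at least their conditional entropy, and hence at least $d/3$. Averaging over $i$ and choosing the worst instance completes the proof. ∎
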